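# The Wrong Side of ViscoReg: The Cost of a Signed Distance Function and the Failure of Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

ViscoReg learns a Signed Distance Function (SDF) by penalizing the residual $|\nabla u|-1-\varepsilon\Delta u$ on a bounding box. Vanishing viscosity justifies this where the SDF is positive. Where the SDF is negative, the viscosity has the wrong sign. We determine what this costs in three dimensions. Under a mild geometric condition, the least loss at which the SDF can be approximated has exact order $\varepsilon^2$ for the squared residual, and is $\varepsilon^{2+o(1)}$ for the absolute residual. One-dimensional theory would predict order $\varepsilon$. The saving comes from replacing the medial axis by an array of point sources. We then prove that the squared loss does not select the SDF. For an open set of smooth embedded spheres, all near-minimizers stay a fixed distance from the SDF, under either sign convention, as $\varepsilon\to0$.

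## 1 Introduction

A Neural SDF represents a surface $\Sigma$ as the zero level set of a network trained to vanish on $\Sigma$ and to satisfy the Eikonal equation $|\nabla u|=1$. This equation has many almost-everywhere solutions. To favor the right one, ViscoReg (Krishnan & Duraiswami, 2025) penalizes the viscous residual

$$Ru:=|\nabla u|-1-\varepsilon\Delta u \tag{1}$$

and lowers $\varepsilon$ during training. The motivation is classical: solutions of $Ru=0$ with zero boundary values converge to the distance to the boundary (Crandall & Lions, 1983).

That limit is positive, and it lives on one side of $\Sigma$. Training takes place on a box containing both sides, and an SDF is negative on one of them. There its kinks are convex, so it is not a viscosity solution of $|\nabla u|=1$. Reversing the sign convention moves the difficulty to the other side. We therefore ask: **how much does the ViscoReg loss charge for the true SDF, and is anything else cheaper?**

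In one dimension, turning the slope from $-1$ to $1$ costs order $\varepsilon$. Indeed, $-Ru=(1-|u'|)+\varepsilon u''$, and integrating over the transition gives $\int|Ru|\ge2\varepsilon$ and $\int|Ru|^2\ge4\varepsilon$. This suggests that a medial sheet in $\mathbb R^3$ also costs order $\varepsilon$. We show that it is much cheaper. Our contributions are:

- **A scaling law.** Approximating the SDF costs $\asymp\varepsilon^2$ for the squared residual and $\varepsilon^{2+o(1)}$ for the absolute residual (Theorem 1). The lower bounds hold for all smooth functions, whatever the architecture.
- **Failure of selection.** For an open set of shapes with a thin membrane and a thin gap, both orientations of the SDF cost arbitrarily many times the minimum of the squared loss (Theorem 2).

## 2 Related Work

### 2.1 Surface Reconstruction

The Eikonal loss for Neural SDFs is due to Gropp et al. (2020). The closest relative of ViscoReg is VisCo Grids (Pumarola et al., 2022). Its authors observe that positive and negative distances need opposite viscosities, and they multiply $|\nabla u|-1$ by $\operatorname{sign}u$. ViscoReg has no such factor, and our subject is the effect of omitting it.

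Lipman (2021) and Wang et al. (2025) use exponential transforms of the distance, as our proofs do. Weidemaier et al. (2026) penalize the area of the gradient jump set, and note that this need not recover the viscosity solution. Approximating a solid by finitely many medial balls is classical (Amenta et al., 2001).

### 2.2 Neural PDE Solvers

Krishnan & Duraiswami (2025) analyze the error on the volume enclosed by the surface, where the sign conflict does not arise. Wang et al. (2022) study which $L^p$ residuals control the error for Hamilton–Jacobi–Bellman equations. Esteve-Yagüe et al. (2026) discuss zero-residual functions that are not viscosity solutions, and list vanishing viscosity among the remedies. In our problem, the intended solution itself violates the viscosity condition that the loss encodes.

### 2.3 The Cost of Non-Viscosity Solutions

The closest mathematical work is that of Bellettini et al. (2010). They study the forcing needed to sustain non-entropic shocks and non-viscosity solutions in one space dimension, where the cost appears at order $\varepsilon$. In higher dimensions, localized forcing appears in the physics literature on the weak-noise KPZ equation (Fogedby, 2005; Meerson et al., 2018). Our point sources are similar in spirit. We know of no earlier scaling law for a wrong-signed medial sheet in three dimensions.

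## 3 Loss Analysis

### 3.1 The Loss on a Bounding Box

Let $B\subset\mathbb R^3$ be an open box. Let $\Omega$ be an open set with $\bar\Omega\subset B$, smooth boundary $\Sigma$ and outward normal $\nu$. Write $\varphi$ for the SDF, negative in $\Omega$. For $u\in C^\infty(\bar B)$ and $p\in\{1,2\}$, set

$$\mathcal L_{\varepsilon,p}(u)=\int_\Sigma|u|+\int_B|Ru|^p. \tag{2}$$

These are the manifold and viscous terms of ViscoReg. Weights and the non-manifold term are discussed in Section 4. Sine networks are dense in $C^2(\bar B)$, so our upper bounds are also achieved by sufficiently wide networks. Norms are over $B$ unless stated otherwise.

For $\sigma\in\Sigma$, let $\tau_\pm(\sigma)$ be the supremum of those $t$ for which the open ball with center $\sigma\pm t\nu(\sigma)$ and radius $t$ misses $\Sigma$. Let $k_1,k_2$ be the principal curvatures, positive for a ball. Then $\tau_-k_i\le1$.

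**Definition 3.1.** The surface is *nondegenerate* if $\tau_-\max(k_1,k_2)<1$ at some point.

This says that some maximal inscribed ball does not osculate at one of its contact points. Examples are triaxial ellipsoids and all surfaces with a flat or concave point. Some such condition is needed below, since a round sphere needs only one source and costs $O(\varepsilon^3)$.

### 3.2 The Cost of the SDF

**Definition 3.2.** A *normal chart with constant* $\Lambda\ge1$ is an injective map

$$(y,s)\mapsto\sigma(y)+s\,\nu(\sigma(y))\in B,\qquad y\in\mathbb R^2,\quad |y|<1/\Lambda,\quad -a\le s\le b.$$

Here $\sigma(y)$ parametrizes a piece of $\Sigma$, and $a,b\in[1/\Lambda,\Lambda]$. The first two derivatives of the map and of its inverse are bounded by $\Lambda$. The *ends* of the chart are

$$E_\gamma=\{s\le-a+\gamma\}\cup\{s\ge b-\gamma\}.$$

The first lemma says that a function with small loss must descend at nearly unit rate along many normals, in one of the two directions.

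**Lemma 1.** *Let $0<\gamma\le1/(2\Lambda)$ and $p\in\{1,2\}$. There is $c=c(\Lambda,\gamma)>0$ with the following property for $\varepsilon<c$. Suppose that a normal chart contributes at most $c\varepsilon^2$ to $\mathcal L_{\varepsilon,p}(u)$, and that $\int|u|\le\varepsilon^{-2}$ over the chart. Then*

$$\big|\{x\in E_\gamma:\ u(x)\le-|s|+\gamma\}\big|\ge c.$$

The second lemma turns two one-sided residual bounds into a two-sided bound.

**Lemma 2.** *Let $\underline u\le\bar u$ be continuous on $\mathbb R^3$, and let $f\ge0$ be bounded and upper semicontinuous. Suppose $R\underline u\le f$ and $R\bar u\ge-f$ in the viscosity sense. For every $\eta>0$ there is $u\in C^\infty(\bar B)$ with*

$$\underline u-\eta\le u\le\bar u+\eta,\qquad\int_B|Ru|^p\le\int_Bf^p+\eta.$$

The third lemma builds functions with small loss. It needs room on only one side of the surface, and that side may change from place to place.

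**Lemma 3.** *Let $\rho>0$ and let $\psi:\mathbb R^3\to\mathbb R$ be affine. Suppose that $|k_i|\le1/(3\rho)$ and*

$$\tau_-\ge3\rho\ \text{ on }\Sigma\cap\{\psi\ge-3\},\qquad\tau_+\ge3\rho\ \text{ on }\Sigma\cap\{\psi\le3\}.$$

*For all small $\varepsilon$ there is $u$ with $\mathcal L_{\varepsilon,2}(u)\le C\varepsilon^2$. The constant $C$ depends only on $\rho$, $B$, $|\nabla\psi|$, and bounds for the area and the derivative of the second fundamental form. If $\psi\equiv4$, we can also arrange $\|u-\varphi\|_\infty\le3\rho$.*

Define the cost of approximating the SDF to accuracy $\eta$ by

$$\mathcal E_p(\varepsilon,\eta)=\inf\{\mathcal L_{\varepsilon,p}(u):\ \|u-\varphi\|_\infty\le\eta\}.$$

**Theorem 1.** *Let $\Sigma$ be nondegenerate. There are $c,\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$, every $\kappa>0$ and all sufficiently small $\varepsilon$,*

$$c\,\varepsilon^2\le\mathcal E_2(\varepsilon,\eta)\le C_\eta\,\varepsilon^2,\qquad c\,\varepsilon^2\le\mathcal E_1(\varepsilon,\eta)\le\varepsilon^{2-\kappa}.$$

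*The lower bounds hold for every $u$ with $\|u-\varphi\|_1\le c$. The upper bounds hold for every smooth $\Sigma$.*

**Proof Sketch:** A cone can be rounded so that its residual is bounded and supported in a ball of radius $\varepsilon$. This point source costs $O(\varepsilon^3)$. It fits a patch of $\Sigma$ of diameter $\sqrt\varepsilon$ to within $O(\varepsilon)$, so $O(1/\varepsilon)$ sources suffice for $p=2$. For $p=1$, a second and slightly finer array improves the fit to $O(\varepsilon^2)$. Conversely, a Harnack-type estimate shows that normal tubes of radius comparable to $\sqrt\varepsilon$ that cross the medial axis must each pay $c\varepsilon^3$. The appendix contains complete proofs.

## 4 Failure of Selection

A source at depth $t$ fits a patch of diameter only $\sqrt{\varepsilon t}$, so it is expensive to be negative in a thin region. Moreover, the sources need not all lie on the same side of $\Sigma$. These two facts lead to our second result.

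**Theorem 2.** *There is $C_0=C_0(B)$ with the following property. For every $A\ge C_0$ there are $\delta>0$ and a nonempty $C^3$-open set of smooth embedded spheres in $B$ such that, for each of them and all sufficiently small $\varepsilon$:*

1. *Some $u$ satisfies $\mathcal L_{\varepsilon,2}(u)\le C_0\varepsilon^2$.*
2. *Every $u$ with $\mathcal L_{\varepsilon,2}(u)\le A\varepsilon^2$ satisfies $\|u-\varphi\|_1\ge\delta$ and $\|u+\varphi\|_1\ge\delta$.*
3. *If such a $u$ also satisfies $\|u\|_1\le1/\varepsilon$, then $\{u\le-\delta\}$ has volume at least $\delta$ in both $\Omega$ and $B\setminus\Omega$.*

**Proof Sketch:** Take a solid of bounded curvature with a thin membrane and a thin gap. The function $\varphi$ is negative in the membrane and $-\varphi$ is negative in the gap, so Lemma 1 makes both expensive. Lemma 3 fits the membrane from the exterior and the walls of the gap from the interior. Its cost does not depend on the thickness. The full proof is in Appendix A.5.

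By part 3, the failure affects the reconstructed solid. Under either convention, the sign of $u$ misclassifies a fixed volume.

The full ViscoReg objective is

$$\alpha_m\int_\Sigma|u|+\alpha_v\int_B|Ru|^2+\alpha_{nm}\int_Be^{-\alpha|u|}. \tag{3}$$

**Corollary 1.** *Fix $\alpha_m,\alpha_v>0$, and take the surfaces of Theorem 2 for sufficiently large $A$. Suppose that $0\le\alpha_{nm}\le\varepsilon^2$, or that $\alpha$ is sufficiently large in terms of $\varepsilon$, $\alpha_{nm}\ge0$ and $\Sigma$. Then conclusions 2 and 3 hold for every $u$ within $\varepsilon^2$ of the infimum of (3).*

*Proof.* Add a tiny constant to the function in part 1 so that its zero set has measure zero. Its last term in (3) is at most $|B|\varepsilon^2$; in the second case this follows from dominated convergence. Hence the infimum of (3) is at most $C\varepsilon^2$, with $C$ independent of $A$. Since (3) dominates $\min(\alpha_m,\alpha_v)\mathcal L_{\varepsilon,2}$, Theorem 2 applies. ∎

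## 5 Conclusion

The wrong-signed side of an SDF costs order $\varepsilon^2$ in the squared ViscoReg loss. On an open set of shapes, giving up a consistent orientation is cheaper, so the viscous term does not by itself select the SDF.

Our results concern the continuum loss and its low values. They do not describe finite sampling, or training from a geometric initialization, which may preserve the orientation in practice. They do not cover a non-manifold term whose weight and exponent both stay fixed as $\varepsilon\to0$, or the sign-corrected loss of VisCo Grids. For $p=1$ we determine the exponent of the cost. The factor $\varepsilon^{o(1)}$ and the analogue of Theorem 2 remain open in that case.

## References

- S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton, 1982.
- N. Amenta, S. Choi, R. Kolluri. The power crust, unions of balls, and the medial axis transform. *Comput. Geom.*, 2001.
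- G. Bellettini, L. Bertini, M. Mariani, M. Novaga. Γ-entropy cost for scalar conservation laws. *Arch. Ration. Mech. Anal.*, 2010. arXiv:0712.1198.
- M. Crandall, P.-L. Lions. Viscosity solutions of Hamilton–Jacobi equations. *Trans. AMS*, 1983.
- C. Esteve-Yagüe, R. Tsai, S. Osher. When does least-squares residual minimization solve a differential equation? arXiv:2609.35716, 2026.
- H. Fogedby. Localized growth modes, dynamic textures, and upper critical dimension for the Kardar–Parisi–Zhang equation in the weak noise limit. *Phys. Rev. Lett.*, 2005.
- M. Giaquinta. *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*. Princeton, 1983.
- D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- A. Gropp, L. Yariv, N. Haim, M. Atzmon, Y. Lipman. Implicit geometric regularization for learning shapes. *ICML*, 2020.
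- M. Krishnan, R. Duraiswami. ViscoReg: Neural signed distance functions via viscosity solutions. arXiv:2507.00412, 2025.
- Y. Lipman. Phase transitions, distance functions, and implicit neural representations. *ICML*, 2021.
- B. Meerson, P. Sasorov, A. Vilenkin. Nonequilibrium steady state of a weakly-driven Kardar–Parisi–Zhang equation. *J. Stat. Mech.*, 2018.
- J. Moser. A Harnack inequality for parabolic differential equations. *Comm. Pure Appl. Math.*, 1964.
- A. Pumarola, A. Sanakoyeu, L. Yariv, A. Thabet, Y. Lipman. VisCo Grids: Surface reconstruction with viscosity and coarea grids. *NeurIPS*, 2022.
- C. Wang, S. Li, D. He, L. Wang. Is $L^2$ physics-informed loss always suitable for training physics-informed neural network? *NeurIPS*, 2022.
- Z. Wang et al. HotSpot: Signed distance function optimization with an asymptotically sufficient condition. *CVPR*, 2025.
- S. Weidemaier, C. Norden-Smoch, M. Rumpf. Medial axis aware learning of signed distance functions. arXiv:2604.16512, 2026.

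## A Appendix: Mathematical Proofs

Throughout, $h=\sqrt\varepsilon$. We use the Cole–Hopf identity: if $w=e^{-u/2\varepsilon}$, then

$$4\varepsilon^2\Delta w=(1+Vu)\,w,\qquad Vu:=2Ru+(|\nabla u|-1)^2. \tag{4}$$

### A.1 Proof of Lemma 1

Regard $y$ and $s$ as functions of $x$, so that $|\nabla s|=1$ and $\nabla s\cdot\nabla y_i=0$. We will choose a large $K$ and a small $\delta\le1$. Constants $c,C$ depend only on $\Lambda,\gamma$, and not on $K$ or $\delta$. We take $\varepsilon$ small in terms of all these parameters.

**Claim.** *Suppose the tube $Z=\{|y-y_0|<(K+5)h\}$ lies in the chart and*

$$\int_Z|Ru|^p+\int_{Z\cap\{s=0\}}|u|\le\delta^2\varepsilon^3. \tag{5}$$

*Then $u\le-|s|+\gamma$ on a subset of $Z\cap E_\gamma$ of volume at least $c\varepsilon$.*

The chart contains at least $c/(K^2\varepsilon)$ disjoint tubes. If its loss is a sufficiently small multiple of $\varepsilon^2$, half of them satisfy (5). So the Claim implies the lemma.

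To prove the Claim, we pair an estimate for a small power with a reverse Hölder inequality, as in Moser (1964). The latter uses exponential weights in the manner of Agmon (1982).

**Step 1: Regularization.** Let $\Gamma$ be $1/(4\pi|x|)$ times a smooth cutoff equal to $1$ near $0$. Then $-\Delta\Gamma$ is the Dirac mass minus some $\omega\in C_c^\infty$. For a kernel $g$, write $g_\varepsilon=\varepsilon^{-3}g(\cdot/\varepsilon)$. Put

$$u^0=u,\qquad u^{j+1}=u^j-\varepsilon\,\Gamma_\varepsilon*Ru^j.$$

Direct computation gives $|Ru^{j+1}|\le g_\varepsilon*|Ru^j|$ with $g=|\omega|+|\nabla\Gamma|$. This kernel has compact support and lies in $L^{4/3}$. By Young's inequality, $g*g*g*g$ is bounded.

Set $\hat u=u^4$, $r=R\hat u$, and

$$Z'=\{|y-y_0|\le(K+4)h,\ \ -a+\gamma/4\le s\le b-\gamma/4\}.$$

For either $p$, (5) gives, on a $ch$-neighborhood of $Z'$,

$$|r|\le C\delta,\qquad\|r\|_2\le C\delta\varepsilon^{3/2}. \tag{6}$$

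In this neighborhood each $|Ru^j|$ has integral at most $C\varepsilon^3$ on balls of radius comparable to $\varepsilon$. Hence the mean of $|\hat u-u|$ on any $\varepsilon$-ball is at most $C\varepsilon$. The same holds on $\varepsilon$-discs in $\{s=0\}$, because $1/|x|$ is locally integrable on surfaces.

Next we bound the gradient at $x_0\in Z'$. Let

$$\zeta=\exp\Big(-\tfrac12\sqrt{1+|x-x_0|^2/\varepsilon^2}\Big),$$

and let $\xi$ be a cutoff around $x_0$ at scale $ch$. Test $|\nabla\hat u|\le C+\varepsilon\Delta\hat u$ against $\zeta\xi$. Since $\varepsilon|\nabla\zeta|\le\zeta/2$,

$$\tfrac12\int|\nabla\hat u|\,\zeta\xi\le C\varepsilon^3+\varepsilon\int\hat u\,\operatorname{div}(\zeta\nabla\xi).$$

The last term is $O(e^{-c/h})$, since $\int|\hat u|\le2\varepsilon^{-2}$. So $|\nabla\hat u|$ has bounded mean on the $\varepsilon$-ball about $x_0$.

After rescaling that ball to unit size, $\hat u/\varepsilon$ solves a linear equation with the Laplacian as principal part, drift bounded by $1$, and bounded right side. Poincaré's inequality and interior estimates (Gilbarg & Trudinger, 2001, Theorems 9.20 and 9.11) bound its gradient near the center. Together with (5) and the disc averages, this gives

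$$|\nabla\hat u|\le C\ \text{ on }Z',\qquad|\hat u|\le C\varepsilon\ \text{ on }Z'\cap\{s=0\}. \tag{7}$$

Put $v=\hat u+|s|$ and $W=e^{-v/2\varepsilon}$. Suppose $v\le\gamma/4$ somewhere in $Z'\cap E_\gamma$. By (7), $v\le\gamma/2$ on a part of $Z'\cap E_\gamma$ of volume $c\varepsilon$. Since $\int_{Z'}|\hat u-u|\le C\varepsilon|Z'|$, Chebyshev's inequality proves the Claim. It therefore suffices to rule out

$$W\le e^{-\gamma/8\varepsilon}\quad\text{on }Z'\cap E_\gamma. \tag{8}$$

Assume (8). From now on integrals are over $Z'$. For Lipschitz $\Psi$ vanishing on its lateral boundary, set

$$[\Psi]^2=\varepsilon\sup_s\int\Psi^2\,dy+\varepsilon^2\int|\nabla\Psi|^2.$$

Apply Ladyzhenskaya's planar inequality $\int\Psi^4\le C\int\Psi^2\int|\nabla_y\Psi|^2$ on each slice. With (6), this yields

$$\|\Psi\|_4^2\le C\varepsilon^{-3/2}[\Psi]^2,\qquad\int|r|\Psi^2\le C\delta\,[\Psi]^2. \tag{9}$$

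**Step 2: A small power of $W$ has bounded mean.** On either half of $Z'$, put

$$n=-\nabla|s|,\qquad v_n=n\cdot\nabla v,\qquad Q=|\nabla\hat u|-n\cdot\nabla\hat u.$$

Since $\nabla\hat u=n+\nabla v$, the definition of $r$ and (7) give

$$\varepsilon\Delta v=v_n+Q-r+O(\varepsilon),\qquad Q\ge c\,(|\nabla v|^2-v_n^2).$$

Fix $\mu>0$ with $|\mu v_n|\le1/2$. Then $\mu v_n^2+Q/2\ge2c_0|\nabla v|^2$ for some $c_0>0$. For a small constant $\lambda\le c_0/2$, define

$$F=W^{2\lambda},\qquad Y=(1+\mu v_n)\nabla v-\tfrac\mu2|\nabla v|^2n,\qquad X=F\,(n/\lambda+Y).$$

Take $\lambda<1$ small enough that $F/(2\lambda)\le X\cdot n\le2F/\lambda$.

The mixed second derivatives cancel in $\operatorname{div}Y$, leaving $\operatorname{div}Y=(1+\mu v_n)\Delta v+O(1)$. Also $|Y\cdot\nabla v|\le2|\nabla v|^2$. Hence

$$\begin{aligned}\varepsilon\operatorname{div}X&=F\big[\mu v_n^2+(1+\mu v_n)(Q-r)-\lambda Y\cdot\nabla v+O(\varepsilon)\big]\\&\ge F\big[c_0|\nabla v|^2-2|r|-C\varepsilon\big].\end{aligned} \tag{10}$$

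For $|y_1-y_0|\le(K+1)h$, let $q=1-|y-y_1|^2/(9\varepsilon)$ and $\chi=(q_+)^2$. Where $q>0$,

$$\Delta(\chi^2)-|\nabla\chi|^2=8q^2|\nabla q|^2+4q^3\Delta q\ge-C\chi^2/\varepsilon. \tag{11}$$

Indeed, $|\Delta q|\le C/\varepsilon$ everywhere, and $|\nabla q|^2\ge c/\varepsilon$ where $q\le1/2$.

Integrate $\varepsilon\operatorname{div}(\chi^2X)$ over the region $D$ between $s=0$ and $s=s_0$. Because $n\cdot\nabla\chi=0$, integration by parts in the cutoff term produces no boundary terms:

$$\varepsilon\int_DX\cdot\nabla(\chi^2)=\frac{\varepsilon^2}\lambda\int_DF\Delta(\chi^2)+\varepsilon\int_DF\mu v_n\nabla v\cdot\nabla(\chi^2).$$

The last term is at most $\frac{c_0}2\int_DF\chi^2|\nabla v|^2+\frac{\varepsilon^2}{2c_0}\int_DF|\nabla\chi|^2$ in absolute value. By (7), $F\le C$ at $s=0$. So (10) and (11) give, for $\Psi=\chi\sqrt F$,

$$\varepsilon\int_{s=s_0}\Psi^2\,dy+\varepsilon^2\int_D|\nabla\Psi|^2\le C\varepsilon^2+C\int_D(|r|+\varepsilon)\Psi^2.$$

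Gronwall's inequality in $|s_0|$ and (9) yield $[\Psi]^2\le C\varepsilon^2+C\delta[\Psi]^2$. For small $\delta$ we conclude that

$$\int_{|y-y_1|\le2h}W^{2\lambda}\le C\varepsilon. \tag{12}$$

**Step 3: An energy inequality.** Let $w=e^{-\hat u/2\varepsilon}$. Testing (4) against $\beta^2w$, for Lipschitz $\beta$ vanishing on $\partial Z'$, gives

$$4\varepsilon^2\int|\nabla(\beta w)|^2+\int(\beta^2-4\varepsilon^2|\nabla\beta|^2)\,w^2\le2\int|r|\beta^2w^2.$$

Now let $\xi(s)$ be a fixed cutoff that equals $1$ outside $E_\gamma$ and vanishes at both ends of $Z'$. Let $0\le\chi(y)\le1$ be any Lipschitz lateral cutoff. Put $\tilde W=\xi W$ and $\Psi=\chi\tilde W$, and take

$$\beta=\chi\,\xi\,e^{\vartheta(s)-|s|/2\varepsilon}.$$

We use two choices of $\vartheta$. In both, the terms involving $\xi'$ are exponentially small by (8). Write

$$H=\int|r|\Psi^2+\varepsilon^2\int|\nabla\chi|^2\tilde W^2+\varepsilon^3.$$

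The choice $\vartheta=0$ gives $\varepsilon^2\int|\nabla\Psi|^2\le CH$.

Next let $J$ be an interval of length $2\varepsilon$ on one side of $0$. Let $\vartheta$ rise linearly from $0$ to $1$ as $|s|$ increases across $J$, and be constant on each side of $J$. The exponent in $\beta$ is then constant on $J$, and we get $\int_{s\in J}\Psi^2\le CH$.

The one-dimensional inequality $\varepsilon\sup_J\Psi^2\le C\int_J(\Psi^2+\varepsilon^2\Psi_s^2)\,ds$ now gives $[\Psi]^2\le CH$. Absorbing the residual by (9), we obtain

$$[\chi\tilde W]^2\le C\varepsilon^2\int|\nabla\chi|^2\tilde W^2+C\varepsilon^3. \tag{13}$$

**Step 4: The contradiction.** Let $I_m(\varrho)$ be the $L^m(dx/\varepsilon)$ norm, or quasi-norm, of $\tilde W$ on $\{|y-y_1|\le\varrho h\}$. For $1\le\varrho<\varrho'\le2$, (9) and (13) give

$$I_4(\varrho)\le C(\varrho'-\varrho)^{-1}I_2(\varrho')+C.$$

Interpolate $I_2$ between $I_{2\lambda}$ and $I_4$, and use (12) and Young's inequality. This gives

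$$I_4(\varrho)\le\tfrac12I_4(\varrho')+C(\varrho'-\varrho)^{-C}.$$

Iterating along radii with geometrically decreasing gaps yields $I_4(1)\le C$ (Giaquinta, 1983, Chapter V, Lemma 3.1). Thus $\int_{|y-y_1|\le h}\tilde W^2\le C\varepsilon$ for every admissible $y_1$.

Finally, use (13) with the logarithmic cutoff

$$\chi=\min\Big\{1,\ \Big(1-\frac{\log(|y-y_0|/h)}{\log K}\Big)_+\Big\}.$$

By (7), the slice $s=0$ makes the left side at least $c\varepsilon^2$. Summing the right side over lateral cells of size $h$ gives

$$c\,\varepsilon^2\le\frac{C\varepsilon^2}{\log K}+C\varepsilon^3.$$

This is false for large $K$ and small $\varepsilon$. ∎

### A.2 Proof of Lemma 2

We use a penalization of the kind behind the Lewy–Stampacchia inequalities. Replace $f$ by a Lipschitz majorant with nearly the same $L^p(B)$ norm. Take a ball $D\supset\bar B$ and a smooth $m$ with $|m-\bar u|\le\eta/4$ on $\bar D$. With $\Theta(t)=\max(-1,\min(t,1))$, solve

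$$Ru=-f\,\Theta\big(4(u-m)/\eta\big)\ \text{ in }D,\qquad u=m\ \text{ on }\partial D.$$

This equation has drift bounded by $1$ and bounded right side. The maximum principle and $W^{2,q}$ estimates give a priori bounds. The Leray–Schauder theorem and Schauder regularity then give a solution in $C^2(\bar D)$. It satisfies $|Ru|\le f$.

Where $u>\bar u+\eta/2$, we have $Ru=-f$. Suppose this set is nonempty. For small $t>0$, the function $u+te^{2x_1/\varepsilon}-\bar u$ then attains its maximum at an interior point of the set. At that point $R(u+te^{2x_1/\varepsilon})<Ru=-f$, contradicting $R\bar u\ge-f$.

Where $u<\underline u-\eta/2$, we have $Ru=f$. The same argument with $u-te^{2x_1/\varepsilon}$ shows that this set is empty. Finally, approximate $u$ in $C^2(\bar B)$ by a smooth function. ∎

### A.3 Proof of Lemma 3

**Point sources.** For $|x|\ge\varepsilon$, put

$$G(x)=|x|+2\varepsilon\log|x|,\qquad\tilde G(x)=G(x)-2\varepsilon^2/|x|.$$

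Direct computation gives $VG=0$ and $R\tilde G=0$ there. Each function has the form $2\varepsilon\log\varepsilon+\varepsilon g(x/\varepsilon)$ for a fixed profile $g$. Extend the profiles smoothly to the unit ball. Then

$$|VG|+|R\tilde G|\le C\,\mathbf 1_{\{|x|\le\varepsilon\}},\qquad|G-\tilde G|\le C\varepsilon.$$

Define the soft minimum $S=\operatorname{smin}_iu_i=-2\varepsilon\log\sum_ie^{-u_i/2\varepsilon}$. Its weights $\pi_i=e^{-(u_i-S)/2\varepsilon}$ sum to $1$. By (4),

$$\nabla S=\sum_i\pi_i\nabla u_i,\qquad2RS=\sum_i\pi_i\,Vu_i-(|\nabla S|-1)^2. \tag{14}$$

Choose a maximal $h$-separated subset of $\Sigma$. It has at most $C/\varepsilon$ points. Put $z=h\psi$ on $\Sigma$ and $z_\pm=\max(\pm z,0)$. Attach sources to the chosen points $\sigma_i$, listing a point twice if it receives two:

- If $\psi(\sigma_i)\ge-3$, attach an inner source $y_i=\sigma_i-t_i\nu(\sigma_i)$, with $\hat t_i=t_i-2z_-(\sigma_i)$.
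- If $\psi(\sigma_i)\le3$, attach an outer source $y_i=\sigma_i+t_i\nu(\sigma_i)$, with $\hat t_i=t_i-2z_+(\sigma_i)$.

Take $t_i=2\rho$, except that $t_i=\tau_-(\sigma_i)-\rho$ when $\psi\equiv4$. Define

$$\bar c=\min_i\big(\tilde G(\cdot-y_i)-\hat t_i\big),\qquad\underline c=\operatorname{smin}_i\big(G(\cdot-y_i)-\hat t_i\big)-C\varepsilon,$$

with $C$ large enough that $\underline c\le\bar c$. Let $\mathcal K$ be the union of the closed $\varepsilon$-balls about the sources. A minimum of supersolutions is a supersolution. Together with (14), this gives

$$R\bar c\ge-C\mathbf 1_{\mathcal K},\qquad R\underline c\le C\mathbf 1_{\mathcal K},\qquad|\mathcal K|\le C\varepsilon^2.$$

**The fit near the surface.** Let $\mathcal N$ consist of the points $x=\sigma+s\nu(\sigma)$ such that

$$|s|\le\rho,\qquad s\le h\ \text{ if }\psi(\sigma)>2,\qquad s\ge-h\ \text{ if }\psi(\sigma)<-2.$$

For small $\varepsilon$, we have $2|s|\le\tau_\pm(\sigma)$ on the relevant side. So $\sigma$ and $s=\varphi$ are smooth functions on $\mathcal N$ with bounded first and second derivatives. On $\mathcal N$ we evaluate $\psi$ and $z$ at $\sigma$. Put

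$$U_0=|z|-|s-z|=\min(2z_-+s,\ 2z_+-s).$$

We claim that

$$|\bar c-U_0|+|\underline c-U_0|\le C\varepsilon\quad\text{on }\mathcal N. \tag{15}$$

The sources are at distance at least $\rho$ from $\mathcal N$. Thus $G(x-y_i)$ and $\tilde G(x-y_i)$ both equal $|x-y_i|+O(\varepsilon)$ there.

For the lower bound, suppose $y=\sigma\pm t\nu(\sigma)$ with $0\le t<t'\le\tau_\pm(\sigma)$. The tangent ball of radius $t'$ misses $\Sigma$, so

$$|\sigma'-y|^2-t^2\ge(1-t/t')\,|\sigma'-\sigma|^2\qquad(\sigma'\in\Sigma). \tag{16}$$

For an inner source and $x\in\mathcal N$, this implies

$$|x-y_i|-t_i\ge s+c|\sigma-\sigma_i|^2.$$

If $s\le0$, use $|x-y_i|\ge|\sigma-y_i|+s$ and (16). If $s>0$, the segment from $y_i$ to $x$ crosses $\Sigma$ at some $\sigma'$, and we apply (16) to both of its pieces. Outer sources are symmetric.

Since $z$ is $Ch$-Lipschitz, every source therefore satisfies

$$|x-y_i|-\hat t_i\ge U_0(x)+c|\sigma-\sigma_i|^2-C\varepsilon.$$

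By $h$-separation, $\sum_ie^{-c|\sigma-\sigma_i|^2/2\varepsilon}\le C$. Hence $\underline c\ge U_0-C\varepsilon$.

For the upper bound, suppose $s\le z$; the other case is symmetric. Then $\psi(\sigma)\ge-2$, so some inner source has $|\sigma-\sigma_i|\le h$. For small $\varepsilon$, the two points lie on the same sheet of $\Sigma$. The vector $x-y_i$ then has component $t_i+s+O(\varepsilon)$ along $\nu(\sigma_i)$ and transverse component $O(h)$. Since $t_i+s\ge\rho$,

$$|x-y_i|-t_i\le s+C\varepsilon. \tag{17}$$

Also $|z(\sigma)-z(\sigma_i)|\le C\varepsilon$. This proves (15).

**Imposing the surface constraint.** The even $C^2$ function $P(t)=|t|+e^{-|t|}$ satisfies $|P'|+P''=1$. On $\mathcal N$, set

$$U=\varepsilon P(z/\varepsilon)-\varepsilon P(\zeta),\qquad\zeta=(s-z)/\varepsilon.$$

Then $U=0$ on $\Sigma$ and $|U-U_0|\le\varepsilon$. Since $\nabla z\perp\nabla s$ and $|\nabla z|\le Ch$,

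$$|\nabla U|^2=P'(\zeta)^2+O(\varepsilon),\qquad\varepsilon\Delta U=-P''(\zeta)+O(\varepsilon).$$

Therefore $|RU|\le C\varepsilon+Ch\,\mathbf 1_{\{|s-z|\le\varepsilon\}}$.

Fix a smooth nondecreasing $\theta$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Put

$$\ell=s^2/\rho^2+\theta(\psi-1)\,\theta(s/h)+\theta(-\psi-1)\,\theta(-s/h).$$

This function vanishes on $\Sigma$, is at least $1$ on $\partial\mathcal N$, and satisfies $\varepsilon^2|\Delta\ell|\le C\varepsilon$.

The only terms of $\varepsilon\nabla\ell$ that exceed $O(\varepsilon)$ come from $\theta'(\pm s/h)$. They have size $O(h)$ and direction $\pm\nabla s$. On their supports, $|z|\ge h$ and $\pm(z-s)\ge h/2$, so $\nabla U=\pm\nabla s+O(e^{-c/h})$. Thus these terms point along $\nabla U$. It follows that, for fixed $C_1>0$,

$$R(U+3C_1\varepsilon\ell)\ge RU-C\varepsilon,\qquad R(U-3C_1\varepsilon\ell)\le RU+C\varepsilon.$$

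By (15), choose $C_1$ so that $\bar c$ and $\underline c$ are within $C_1\varepsilon$ of $U$ on $\mathcal N$. There, define

$$\bar u=\min(\bar c+C_1\varepsilon,\ U+3C_1\varepsilon\ell),\qquad\underline u=\max(\underline c-C_1\varepsilon,\ U-3C_1\varepsilon\ell).$$

Near $\partial\mathcal N$ the first entries are selected, and we use them to extend both functions outside $\mathcal N$. Then $\underline u\le\bar u$ everywhere, because $\underline u\le U\le\bar u$ on $\mathcal N$. Both functions vanish on $\Sigma$.

Lemma 2 applies with

$$f=C\big(\varepsilon+h\,\mathbf 1_{\mathcal N\cap\{|s-z|\le\varepsilon\}}+\mathbf 1_{\mathcal K}\big),\qquad\int_Bf^2\le C\varepsilon^2.$$

Taking $\eta=\varepsilon^2$ gives $\mathcal L_{\varepsilon,2}(u)\le C\varepsilon^2$. The distance between different sheets of $\Sigma$ entered only in how small $\varepsilon$ must be.

Finally, let $\psi\equiv4$. On $B$, both barriers equal $\min_i(|x-y_i|-t_i)+o(1)$. This minimum is at least $\varphi$, since $\varphi$ is 1-Lipschitz and $\varphi(y_i)=-t_i$. For the reverse bound, write $x=\sigma+s\nu(\sigma)$ with $s=\varphi(x)\ge-\tau_-(\sigma)$, and choose $\sigma_i$ within $h$ of $\sigma$. The cut distance $\tau_-$ is continuous, so

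$$|x-y_i|-t_i=|s+\tau_-(\sigma)-\rho|-(\tau_-(\sigma)-\rho)+o(1)\le s+2\rho+o(1).$$

Hence $\|u-\varphi\|_\infty\le3\rho$ for small $\varepsilon$. ∎

### A.4 Proof of Theorem 1

**Lower bounds.** Let $\sigma_0$ be a point as in Definition 3.1. Choose $a$ slightly larger than $\tau_-(\sigma_0)$, with $ak_i(\sigma_0)<1$, and choose $b>0$ small. A thin neighborhood of the normal segment $-a\le s\le b$ is then a normal chart.

At both endpoints of the segment, $\varphi>-|s|$. After narrowing the chart and taking $\gamma$ small, we have $\varphi\ge-|s|+2\gamma$ on $E_\gamma$. If $\|u-\varphi\|_1$ is smaller than a suitable constant, the conclusion of Lemma 1 fails. Hence $\mathcal L_{\varepsilon,p}(u)\ge c\varepsilon^2$.

**Upper bound for $p=2$.** Apply Lemma 3 with $\psi\equiv4$ and with $\rho\le\eta/3$ so small that $\tau_\pm\ge3\rho$ everywhere.

**Upper bound for $p=1$.** We may assume $\kappa\le1$. Keep these choices and the functions $\bar c,\underline c$. Put $\mathcal C=\{|\varphi|\le\rho\}$ and $L=2\log(1/\varepsilon)$. The computation (17) gives $\bar c\le\varphi+C\varepsilon$ on all of $\mathcal C$, and (15) gives $\underline c\ge-C\varepsilon$ on $\Sigma$.

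*A finer array.* Write $x(\sigma')=\sigma'-\frac\rho2\nu(\sigma')$. By (16), the phase $\sigma'\mapsto|\sigma-x(\sigma')|-\rho/2$ has a unique, nondegenerate minimum $0$ at $\sigma'=\sigma$. Laplace's method therefore provides a smooth $b>0$ such that, uniformly on $\Sigma$,

$$\frac1\varepsilon\int_\Sigma b(\sigma')\exp\Big(-\frac{G(\sigma-x(\sigma'))-\rho/2}{2\varepsilon}\Big)\,d\sigma'=1+O(\varepsilon).$$

Split the integral by a partition of unity, and replace each piece by its lattice sum with mesh $\varepsilon^{1/2+\kappa/4}$. The $m$-th derivatives of the integrand, including the factor $1/\varepsilon$, are $O(\varepsilon^{-1-m/2})$. Poisson summation bounds the error by $O(\varepsilon^{-1+m\kappa/4})$ for every $m\ge3$.

We obtain $N\le C\varepsilon^{-1-\kappa/2}$ points $x_j$ with $\varphi(x_j)=-\rho/2$, and weights $0<b_j\le C$, such that

$$u_j:=G(\cdot-x_j)-\tfrac\rho2-2\varepsilon\log b_j\qquad\text{satisfy}\qquad\sum_{j=1}^Ne^{-u_j/2\varepsilon}=1+O(\varepsilon)\ \text{ on }\Sigma. \tag{18}$$

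Add the background function $u_0=(1+C_2\varepsilon)\varphi+L\varepsilon$. For large $C_2$ we have $Ru_0\ge0$, and hence $Vu_0\ge0$, on $\mathcal C$. Let $S=\operatorname{smin}_{0\le j\le N}u_j$. By (18), $S=O(\varepsilon^2)$ on $\Sigma$.

*The residual of $S$.* For $x\in\mathcal C$ and $j\ge1$, put

$$d_j=|x-x_j|,\qquad e_j=\frac{x-x_j}{d_j},\qquad n=\nabla\varphi(x),\qquad n_j=\nabla\varphi(x_j),$$

and define the excess $q_j=d_j+\varphi(x_j)-\varphi(x)$. Since $\varphi$ is 1-Lipschitz and $\varphi(x+\rho n)=\varphi(x)+\rho$,

$$q_j\ge d_j+\rho-|d_je_j+\rho n|\ge c\,d_j|e_j-n|^2.$$

Using the point $x_j-\rho n_j$ instead gives $q_j\ge c\,d_j|e_j-n_j|^2$.

Call $j$ *active* at $x$ if $q_j\le10L\varepsilon$. Comparison with $u_0$ gives $\pi_j\le C\varepsilon^{-2}e^{-q_j/2\varepsilon}$. So the inactive indices have total weight at most $\varepsilon$. Put

$$M(x)=\max_{j\text{ active}}\frac{L\varepsilon}{d_j+\varepsilon},$$

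with $M=0$ if no index is active.

All the gradients $\nabla u_j$ are bounded, and $\nabla u_j=(1+2\varepsilon/d_j)e_j$ when $d_j\ge\varepsilon$. The first excess bound and (14) give

$$1-C(\varepsilon+M)\le n\cdot\nabla S\le|\nabla S|\le1+C(\varepsilon+M). \tag{19}$$

If $d_j\le\varepsilon$, then $j$ is active and $M\ge1$. Thus (14) gives $RS\ge-C(\varepsilon^2+M^2)$ throughout $\mathcal C$.

By the second excess bound, $j$ is active on a part of the sphere $\{d_j=d\}$ of area at most $CL\varepsilon d$. Therefore

$$\int_{\mathcal C}M^2\le CNL^3\varepsilon^3\int_0^C\frac{t\,dt}{(t+\varepsilon)^2}\le CL^4\varepsilon^{2-\kappa/2}. \tag{20}$$

*Gluing.* Let $\bar c'=\bar c+(L-C_3)\varepsilon$ and $\underline c'=\underline c+(L-C_3)\varepsilon$. Choose $C_3$ so that $\bar c'\le u_0-\varepsilon$ on $\mathcal C$. Define

$$\bar u=\begin{cases}\min\big(\bar c',\ S+C_4L\varepsilon\,\theta(\varphi/\rho)\big)&\text{on }\mathcal C,\\ \bar c'&\text{elsewhere,}\end{cases}\qquad\underline u=\operatorname{smin}(\underline c',u_1,\dots,u_N).$$

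The minimum selects $\bar c'$ near $\partial\mathcal C$. On $\{\varphi=-\rho\}$ this holds because $S=u_0-o(\varepsilon)$. On $\{\varphi=\rho\}$ it holds for large $C_4$, because $S\ge\varphi-CL\varepsilon$.

Where $\theta'(\varphi/\rho)\ne0$, we have $d_j\ge\rho$, and (19) gives $n\cdot\nabla S>0$. So the added term does not decrease the gradient norm, and lowers the residual by at most $CL\varepsilon^2$.

We have $\underline u\le\underline c'\le\bar c'$ everywhere. On $\mathcal C$ we also have $\underline u\le S$, since $\underline c'\le u_0$. Hence $\underline u\le\bar u$. By (14), $R\underline u\le C\mathbf 1_{\mathcal K'}$, where $\mathcal K'$ is the union of the closed $\varepsilon$-balls about all the $y_i$ and $x_j$.

On $\Sigma$, (18) gives $-C\varepsilon^2\le\underline u\le\bar u\le C\varepsilon^2$. On $B$, we have $\underline u\ge\varphi-o(1)$ and $\bar u\le\varphi+2\rho+o(1)$.

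Apply Lemma 2 with tolerance $\varepsilon^2$ and $f=C(L\varepsilon^2+M^2\mathbf 1_{\mathcal C}+\mathbf 1_{\mathcal K'})$. By (20), for small $\varepsilon$,

$$\mathcal E_1(\varepsilon,\eta)\le CL^4\varepsilon^{2-\kappa/2}\le\varepsilon^{2-\kappa}.\qquad∎$$

### A.5 Proof of Theorem 2

**The surfaces.** Start with a smooth rod in $B$. Indent one end from two opposite sides until a flat membrane of thickness $t$ remains inside a thick rim. Bend the other end into a hook whose flattened tip lies at distance $t$ from a flattened part of the shaft. Round all edges at a scale independent of $t$.

This gives embeddings $X_t:S^2\to B$ with the following properties.

- As $t\downarrow0$, they converge smoothly to an immersion into $B$. It is injective except over two flat closed discs $D_1,D_2$, which a plane separates.
- Near each disc, $X_t(S^2)$ consists of two disjoint graphs. Over the disc, they are parallel and at distance $t$.
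- At $D_1$ the solid lies between the graphs. At $D_2$ the exterior lies between them.

Choose an affine $\psi$ with $\psi<-4$ on $D_1$ and $\psi>4$ on $D_2$.

**Part 1.** The area, the curvatures and their derivatives are bounded uniformly in $t$. Near $D_2$, an inner tangent ball of small fixed radius stays on the solid side of its own graph, so it misses the other graph. The same holds for outer tangent balls near $D_1$. Away from the discs, the limiting immersion is injective, so both $\tau_+$ and $\tau_-$ are bounded below.

The hypotheses of Lemma 3 therefore hold with constants independent of small $t$. The same argument applies, with the same constants, on a sufficiently small $C^3$-neighborhood of each $X_t$. This proves part 1 and fixes $C_0$.

**Part 3.** Let $T$ be small and let $t\le T/10$. Take $\Sigma$ in a sufficiently small $C^3$-neighborhood of $X_t$. Over one sheet at $D_1$, choose at least $cT^{-2}$ disjoint normal charts with lateral size comparable to $T$ and with $|s|\le T$.

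After dilation by $1/T$, these charts have $a=b=1$ and an absolute constant $\Lambda$. Take $\gamma=1/(4\Lambda)$. In the original scale their ends have $|s|\ge3T/4$. Since the membrane is much thinner than this, both ends lie outside $\Omega$.

The change of variables $u\mapsto u(T\,\cdot)/T$, $\varepsilon\mapsto\varepsilon/T$ preserves the residual. It multiplies both terms of (2) by $T^{-3}$, and it multiplies $\|u\|_1$ by $T^{-4}$.

Suppose $\|u\|_1\le1/\varepsilon$ and $\varepsilon$ is small. By Lemma 1, each chart that contributes at most $cT\varepsilon^2$ to the loss has

$$u\le-|s|+\gamma T\le-T/2$$

on a subset of its ends of volume at least $cT^3$.

If $\mathcal L_{\varepsilon,2}(u)\le c'\varepsilon^2/T$ for a suitable constant $c'$, at least half of the charts qualify. Then $u\le-T/2$ on a volume $c''T$ outside $\Omega$. The same argument at $D_2$ gives such a volume inside $\Omega$. The constants $c',c''$ do not depend on $T$ or $t$.

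Given $A$, fix $T$ small with $c'/T\ge A$, and then fix $t$ and the neighborhood. Part 3 follows for $\delta\le\min(T/2,\ c''T)$.

**Part 2.** If $\|u\|_1>1/\varepsilon$, both inequalities are immediate for small $\varepsilon$. Otherwise, the exterior set found above gives $\|u-\varphi\|_1\ge c''T^2/2$, since $\varphi\ge0$ there. The interior set gives $\|u+\varphi\|_1\ge c''T^2/2$, since $\varphi\le0$ there. Decreasing $\delta$ if necessary completes the proof. ∎
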